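# Limits of constraint-based probabilistic models in infinite domains

Claude

*Autonomous unpublished manuscript*

**Abstract** A constraint-based probabilistic model (CBPM) conditions independent ground atoms on a set of clauses. In infinite domains, Sato, Ishihata and Inoue constructed it as a subsequential limit and left its uniqueness open. We determine exactly which sets of measures arise from such limits on a designated predicate. In particular, every probability measure on infinite binary sequences is a marginal of a *unique* CBPM over fair coins, one to which the finite approximations converge under every enumeration of the ground clauses. Finitely many first-order clauses suffice if and only if the measure is limit-computable. We then prove that uniqueness for finite knowledge bases is $\Pi^0_3$-complete. Finally we show that PRISM programs with loops and function symbols have equivalent unique CBPMs.

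**Keywords** Probabilistic model · Constraint · Infinite domain · Uniqueness

## 1 Introduction

Consider the task of specifying a distribution over infinitely many ground atoms by logic alone. Constraint-based probabilistic modeling (Sato et al. 2011) starts from a measure $P$ under which the atoms are independent and conditions it on a knowledge base $KB$ of clauses. When function symbols are present, $P(KB)$ is usually zero. The *existence theorem* of Sato et al. (2011, Theorem 4) handles this case. It enumerates the ground clauses as $\phi_1,\phi_2,\ldots$ and shows that some subsequence of $P(\cdot\mid\phi_1,\ldots,\phi_n)$ converges.

That theorem does not say which measures are obtained, or when the choices made are immaterial. Its authors prove uniqueness when $P(KB)>0$, which covers only measures absolutely continuous with respect to $P$. They leave the case $P(KB)=0$ open.

A small example shows the difficulty. Let all atoms have probability $1/2$, write $n$ for $s^n(0)$, and take

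$$KB_{\rm copy}=\{\,q(x)\Rightarrow q(s(x)),\ \ q(s(x))\Rightarrow q(x)\,\}.$$

The intended measure $\mu_{\rm copy}$ tosses one coin and copies the outcome to every $q(n)$. Given both implications for $x<n$, the atom $q(0)$ does have probability $1/2$. Now add only the first implication for $n\le x<n+m$. On $q(0),\ldots,q(n+m)$ there is one model in which $q(0)$ is true, and there are $m+1$ in which it is false. The probability falls to $1/(m+2)$, however large $n$ is. The clauses that carry information outward also carry the effect of the enumeration back.

One might therefore expect uniqueness to require some decay of correlations. We prove that, with auxiliary atoms, it restricts the represented measure in no way. The main tool is a transformation under which clauses detect their own absence. Where clauses are missing, almost all the probability goes to interpretations that disconnect the incomplete part of the knowledge base from an initial complete part.

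Section 2 states the main theorem and Sect. 3 develops the transformation. Section 4 proves the main theorem. Section 5 treats the complexity of uniqueness and generative models. Related work is discussed in Sect. 6, and Sect. 7 concludes.

## 2 CBPMs and their limits

### 2.1 Limit sets

We use countable first-order languages containing a constant $0$, a unary function $s$ and a unary predicate $q$. A finite knowledge base is understood to have a finite language. Let $P$ be a product measure on Herbrand interpretations with $0<P(A)<1$ for every ground atom $A$. An atom is *fair* if $P(A)=1/2$.

Let $KB$ be a consistent set of clauses and $\mathrm{gr}(KB)$ its set of ground instances. Every finite $G\subseteq\mathrm{gr}(KB)$ has $P(G)>0$. Convergence of measures means convergence on every ground Boolean formula. The space of measures is compact and metrizable in this topology. We write $\mathrm{Acc}(\mu_k)$ for the set of subsequential limits of $(\mu_k)$.

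With $F$ and $G$ ranging over finite subsets of $\mathrm{gr}(KB)$, put

$$\mathrm{Lim}(KB)=\bigcap_F\ \overline{\{P(\cdot\mid G): G\supseteq F\}}.$$

This set is nonempty and compact. Say that finite sets $G_k$ *exhaust* $KB$ if each ground clause lies in all but finitely many of them. Then $\mathrm{Lim}(KB)$ consists of the limits of $P(\cdot\mid G_k)$ along exhausting sequences. An exhausting sequence has a nested subsequence, whose members are initial segments of one enumeration. Hence $\mathrm{Lim}(KB)$ is exactly the set of measures that the existence theorem can produce. Each of them gives every ground clause probability one, and so is concentrated on the Herbrand models of $KB$.

We call $KB$ *unambiguous* if $\mathrm{Lim}(KB)$ has one element, denoted by $P^\infty(\cdot\mid KB)$. By compactness, this means that the whole sequence $P(\cdot\mid\phi_1,\ldots,\phi_n)$ converges to the same limit for every enumeration.

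The *$q$-marginal* of a measure is the law of $(q(0),q(1),\ldots)$. Let $\mathrm{Lim}_q(KB)$ be the set of $q$-marginals of the members of $\mathrm{Lim}(KB)$.

### 2.2 The main theorem

For a binary word $w$, let $[w]$ be the set of sequences beginning with $w$. A sequence $(\mu_k)$ of measures on $\{0,1\}^{\mathbb N}$ is *computable* if $(k,w)\mapsto\mu_k([w])$ is a computable rational-valued function. A measure is *limit-computable* if it is the limit of such a sequence. A clause is *$\sigma$-determinate* if each of its variables occurs in each of its literals (Singla and Domingos 2007).

**Theorem 1** *Let all atoms be fair, and let $\mathcal S$ be a set of probability measures on $\{0,1\}^{\mathbb N}$.*

(a) *$\mathcal S=\mathrm{Lim}_q(KB)$ for some countable $KB$ if and only if $\mathcal S$ is nonempty and closed.*

(b) *$\mathcal S=\mathrm{Lim}_q(KB)$ for some finite $KB$ if and only if $\mathcal S=\mathrm{Acc}(\mu_k)$ for a computable sequence $(\mu_k)$. Such a $KB$ can be computed from a program for the sequence. Its clauses are $\sigma$-determinate and use only $0$, $s$ and predicates of arity at most two.*

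*In both cases the knowledge base constructed is unambiguous whenever $\mathcal S$ has one element.*

The last assertion concerns the measure on all atoms, including the auxiliary ones. Taking $\mathcal S=\{\mu\}$ gives

**Corollary 1** *With fair atoms, every probability measure $\mu$ on $\{0,1\}^{\mathbb N}$ is the $q$-marginal of $P^\infty(\cdot\mid KB)$ for an unambiguous $KB$. A finite such $KB$ exists if and only if $\mu$ is limit-computable.*

## 3 Removing the dependence on enumeration

### 3.1 Guarded knowledge bases

A *layered system* consists of disjoint finite sets of atoms $X_0,X_1,\ldots$ and lists of ground clauses

$$L_n=(C_{n,1},\ldots,C_{n,N_n})\quad\text{over }X_{n-1}\cup X_n\qquad(X_{-1}=\emptyset)$$

whose union is consistent. We require an integer $c$ with $1\le N_n\le c(n+1)$ for all $n$. We also require a number $\pi>0$ such that every assignment to the atoms of any one clause has probability at least $\pi$. On the atoms of $\bigcup_nX_n$ define

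$$\nu_n=P(\cdot\mid L_0,\ldots,L_n).$$

These measures correspond to one particular order of the clauses. We build a knowledge base $K$ that imitates this order however its own clauses are enumerated.

Put $M_n=6c(n+1)$ and $R_n=N_n+M_n$. Layer $n$ receives new fair atoms

$$u_{n,i},\ v_{n,i}\quad(1\le i\le R_n),\qquad t_{n,j}\quad(0\le j\le 3R_n).$$

We abbreviate

$$g_n=t_{n,3R_n},\qquad U_{n,0}=g_{n+1},\qquad U_{n,i}=u_{n,i}\vee v_{n,i}\quad(i\ge1).$$

As padding, set $C_{n,i}=\neg u_{n,i}$ for $N_n<i\le R_n$. For $1\le i\le R_n$, *cell* $i$ of layer $n$ consists of the three clauses

$$
\begin{aligned}
D_{n,3i-2}&=U_{n,i-1}\vee C_{n,i},\\
D_{n,3i-1}&=U_{n,i-1}\vee\neg u_{n,i},\\
D_{n,3i}&=U_{n,i-1}\vee\neg v_{n,i}.
\end{aligned}
$$

The last two say $U_{n,i}\Rightarrow U_{n,i-1}$. If $g_{n+1}$ is false, the cells force every $U_{n,i}$ to be false and so enforce $L_n$. If $g_{n+1}$ is true, the $U_{n,i}$ may all be true, and then $L_n$ is switched off.

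For $1\le j\le3R_n$ define

$$K_{n,j}=\{t_{n,j-1}\vee D_{n,j}\}\ \cup\ \{t_{n,j-1}\vee\neg\ell\vee\neg t_{n,j}:\ell\text{ a literal of }D_{n,j}\},\tag{1}$$

and let

$$K_{0,0}=\{\neg t_{0,0}\},\qquad K_{n,0}=\{\neg t_{n,0}\vee t_{n-1,0}\vee g_{n-1}\}\quad(n\ge1).\tag{2}$$

The *guarded knowledge base* $K$ is the union of all the $K_{n,j}$, and $K_{<m}$ is the union of those with $n<m$. The atoms $t_{n,j}$ carry an alarm, which can start only where a clause is missing.

Order the *positions* $(n,j)$ lexicographically. A position is *quiet* in an interpretation if $t_{n,j}$ is false and, when $j\ge1$, $D_{n,j}$ is true. Three facts are immediate from (1) and (2).

- (G1) If $(n,j)$ is quiet, then $K_{n,j}$ holds.
- (G2) If $j\ge1$ and $t_{n,j-1}$ is true, then $K_{n,j}$ holds.
- (G3) If $K_{n,j}$ holds and all earlier positions are quiet, then $(n,j)$ is quiet.

Thus the models of $K$ are the models of $\bigcup_nL_n$ with all new atoms false.

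### 3.2 Arbitrary finite sets of clauses

**Theorem 2** *There is a constant $\kappa$, depending only on $c$ and $\pi$, with the following property. Let $m\ge2$ and let $G$ be finite with $K_{<m}\subseteq G\subseteq K$. Then there is $n\ge m$ such that the new atoms of layers $0,\ldots,n-2$ are false in every model of $G$, and*

$$|P(\varphi\mid G)-\nu_{n-2}(\varphi)|\le\kappa2^{-n}\tag{3}$$

*for every Boolean formula $\varphi$ over $X_0\cup\cdots\cup X_{n-2}$. If $G=K_{<m}$, we may take $n=m$.*

*Consequently, $\mathrm{Lim}(K)$ consists exactly of the measures in $\mathrm{Acc}(\nu_n)$, extended by making all new atoms false.*

*Proof* Let $(n,j)$ be the first position that fails to be quiet in some model of $G$, and fix such a model $\eta$. This position exists because $G$ is consistent and mentions only finitely many $t$ atoms. By (G3), $n\ge m$. If $G=K_{<m}$, then $t_{m,0}$ does not occur in $G$, so $n=m$.

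Every model of $G$ is quiet at all positions before $(n,j)$. In particular $g_1,\ldots,g_{n-1}$ are false in it. So it satisfies $L_0,\ldots,L_{n-2}$ and makes the new atoms of those layers false.

Let $E$ be the event that $U_{n-1,N_{n-1}}$ is true. We show that conditioning on $E$ gives exactly $\nu_{n-2}$, and that $E$ is very likely.

*Step 1: conditioning on $E$.* By (G1), $G$ is equivalent to the conjunction of $G\setminus K_{<n}$ and the statement that all positions in layers below $n$ are quiet. Given this statement, $E$ makes $U_{n-1,0},\ldots,U_{n-1,N_{n-1}}$ true. These satisfy the first $N_{n-1}$ cells of layer $n-1$ regardless of $L_{n-1}$. Neither the padding cells of that layer nor $G\setminus K_{<n}$ mention $X_0\cup\cdots\cup X_{n-2}$. Therefore

$$G\wedge E\ \Leftrightarrow\ L_0\wedge\cdots\wedge L_{n-2}\wedge\Psi$$

for a formula $\Psi$ containing none of those atoms. Independence gives

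$$P(\varphi\mid G\wedge E)=\nu_{n-2}(\varphi).\tag{4}$$

*Step 2: modifying a model of $G\wedge\neg E$.* Restrict interpretations to a finite set of atoms containing those of $G$ and of $K_{<n+2}$. Let $\omega\models G\wedge\neg E$. All $M_{n-1}$ padding pairs $(u_{n-1,h},v_{n-1,h})$, $h>N_{n-1}$, equal $(0,0)$ in $\omega$.

To *fill* a binary word means to change its final run of zeros, if any, to ones. To *activate* $U_{k,h}$ means to set its first atom to true if $U_{k,h}$ is false, and otherwise to do nothing. Obtain $\omega'$ from $\omega$ by the following operations, which act on disjoint sets of atoms.

1. If $j\ge1$, put $i=\lceil j/3\rceil$. Give the atoms of $C_{n,i}$, $U_{n,i-1}$ and $U_{n,i}$ their values in $\eta$, and activate $U_{n,0},\ldots,U_{n,i-2}$. If $j=0$, do nothing.
2. Set $t_{n,h}=1$ for $j\le h\le\min(j+3N_n+5,\,3R_n)$. Then fill the word $t_{n,0}\cdots t_{n,3R_n}$.
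3. Set $t_{n+1,h}=1$ for $0\le h\le3N_{n+1}$. Then fill the word $t_{n+1,0}\cdots t_{n+1,3R_{n+1}-1}$, which omits $g_{n+1}$.
4. Activate $U_{n-1,1},\ldots,U_{n-1,N_{n-1}}$. Give each padding pair of layer $n-1$ any one of its three nonzero values.

Each $\omega$ yields $3^{M_{n-1}}$ distinct interpretations $\omega'$. In all of them $g_n$ is true.

*Step 3: every $\omega'$ is a model of $G$.* We check the positions in order. The only original atoms that can change are those of $C_{n,i}$, and they lie in $X_{n-1}\cup X_n$.

- *Layers up to $n-2$.* No atom of their clauses changes.

- *Layer $n-1$.* Its $t$ atoms remain false, and every $U_{n-1,h}$ is true, including $U_{n-1,0}=g_n$. All its positions are quiet.

- *Positions $(n,h)$ with $h<j$.* Their $t$ atoms remain false. The clauses of cells $1,\ldots,i-1$ hold because $U_{n,0},\ldots,U_{n,i-2}$ are true. The clauses of cell $i$ have the same values as in $\eta$. So these positions are quiet too.

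- *Position $(n,j)$.* If $j=0$, then $\eta$ violates the clause of $K_{n,0}$, which is therefore not in $G$. Let $j\ge1$. Then $\omega'$ and $\eta$ agree on the atoms of $D_{n,j}$, and both make $t_{n,j-1}$ false. If $t_{n,j}$ is true in $\eta$, they agree on all atoms of $K_{n,j}$, so $\omega'$ satisfies $G\cap K_{n,j}$. Otherwise $D_{n,j}$ is false in $\eta$. In that case the first clause in (1) is not in $G$, and the others hold in $\omega'$ because every literal $\ell$ is false.

- *Positions $(n,h)$ with $h>j$, and $(n+1,h)$ with $h\ge1$.* We claim that if any atom of the clauses at such a position changes, then the preceding $t$ atom is true in $\omega'$, so that (G2) applies. The preceding $t$ atom itself can only change to true. If the position's own $t$ atom changes, the claim follows from operations 2 and 3. This includes $g_{n+1}$, whose predecessor is true after filling. An atom of $D_{n,h}$ can change only if $h\le3N_n$ or $h\le3i+3\le j+5$, and then operation 2 sets $t_{n,h-1}=1$. An atom of $D_{n+1,h}$ can change only if $h\le3N_{n+1}$, and then operation 3 sets $t_{n+1,h-1}=1$.

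- *The remaining positions.* $K_{n+1,0}$ holds because $g_n$ is true, and $K_{n+2,0}$ holds because $t_{n+1,0}$ is true. No other clause contains a changed atom.

*Step 4: counting.* In $\omega$, the truth values of $U_{n,0},\ldots,U_{n,i-2}$ are nonincreasing, and so are those of $U_{n-1,1},\ldots,U_{n-1,N_{n-1}}$. Each round of activations therefore changes a final interval of its list. Hence $\omega$ is determined by $\omega'$ together with

- the lengths of the two activated intervals and the two filled intervals;
- the old values of at most $4+(3N_n+6)+(3N_{n+1}+1)$ overwritten new atoms;
- the old values of the original atoms of $C_{n,i}$, if any.

Each length has at most $22c(n+2)$ possible values. The first two items thus have at most

$$B=2^{6cn+9c+11}\,(22c(n+2))^4$$

possibilities. Fix $\omega'$ and one of these possibilities, and sum $P(\omega)$ over the third item. Since the new atoms are fair, the sum is at most $P(\omega')/\pi$. Summing over all pairs $(\omega,\omega')$ and using Step 3, we obtain

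$$3^{M_{n-1}}P(G\wedge\neg E)\le\pi^{-1}B\,P(G).$$

As $M_{n-1}=6cn$, this gives

$$P(\neg E\mid G)\le\pi^{-1}2^{9c+11}(22c(n+2))^4(2/3)^{6cn}\le\kappa2^{-n}$$

for a suitable $\kappa$. Together with (4), this proves (3).

Along any exhausting sequence the index $n$ tends to infinity. So every member of $\mathrm{Lim}(K)$ makes the new atoms false and restricts to a member of $\mathrm{Acc}(\nu_n)$. Subsequences of the sets $K_{<m}$ give every member of $\mathrm{Acc}(\nu_n)$. □

### 3.3 First-order form

Call a layered system *regular* if there is a finite list of $\sigma$-determinate clauses, called *schemata*, with the following properties. Their terms are built from $0$ and $s$, and each schema has either the one variable $x$ or the two variables $x,y$. For every $n\ge0$, the list $L_{n+1}$ is obtained by replacing each one-variable schema $H$ by $H(n)$, and each two-variable schema $H$ by

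$$H(0,n),\ H(1,n-1),\ \ldots,\ H(n,0).$$

The list $L_0$ is arbitrary.

**Lemma 1** *For a regular system, the new atoms can be named so that $K=\mathrm{gr}(KB)$ for a finite set $KB$ of $\sigma$-determinate clauses. The construction is effective and adds only predicates, of arity at most two.*

*Proof* Layer $n+1$ has $6c(n+2)$ padding cells. Index them by appending $6c$ two-variable schemata and then $6c$ one-variable schemata to the list.

Cell $i$ owns five new atoms, namely its $u$ and $v$ atoms and the $t$ atoms numbered $3i-2$, $3i-1$ and $3i$. Give each schema five new predicates, and name these atoms by applying the predicates to the cell's arguments. Name $t_{n+1,0}$ by one more predicate applied to $n$. Use nullary predicates in layer $0$. Each ground atom of a new predicate now names exactly one new atom.

The clauses (1) for a cell other than the first mention only its clause $C$, its own atoms and those of the preceding cell. Within a two-variable schema, the preceding and current cells have arguments $(x,s(y))$ and $(s(x),y)$. At the boundary between two schemata, the preceding cell has arguments $(x,0)$ or $(x)$, and the current cell has $(0,x)$ or $(x)$. The first cell of layer $x+1$ mentions instead $t_{x+1,0}$ and $g_{x+2}$, whose arguments are $x$ and $s(x)$. The clause of $K_{x+2,0}$ likewise has arguments $x$ and $s(x)$.

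These finitely many cases give finitely many $\sigma$-determinate clauses. Their ground instances, together with the finite set $K_{<1}\cup K_{1,0}$, are exactly $K$. □

## 4 Expressive power

### 4.1 Reweighting by clauses

We next construct regular systems with prescribed measures $\nu_n$. Besides $q$, we use a unary predicate $r$ and a finite, possibly empty, list of further unary predicates. Write $z$ for the sequence of values of the latter. In this subsection the $z$ atoms may have any probabilities in $[0,1]$, and all other atoms are fair.

A *computable sequence of kernels* assigns to each $k\ge1$ and each $z$ a strictly positive rational distribution $p_k(\cdot\mid z)$ on $\{0,1\}^k$. It depends on a finite prefix of $z$, and both the prefix length and the full table of $p_k$ are computable from $k$.

Let $\lambda_k$ be the following law of $(q,z)$. Draw $z$ from $P$, draw $q(0),\ldots,q(k-1)$ from $p_k(\cdot\mid z)$, and let the remaining $q$ atoms be independent and fair.

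**Lemma 2** *From a computable sequence of kernels one can compute a regular system with the following properties.*

(i) *Every value of $(q,z)$ extends to a model of all its clauses.*

(ii) *For large $n$, the law of $(q,z)$ under $\nu_n$ is $\lambda_{k(n)}$, where $k(n)$ is nondecreasing and takes every sufficiently large integer value.*

(iii) *If $(\lambda_k)$ converges, then $(\nu_n)$ converges on all atoms.*

*Proof* Put $p_0=1$, and write $w^-$ for $w$ without its last letter. Compute positive integers $Z_k$ and $d_k$ such that

$$b_k(w,z)=Z_k\,\frac{p_k(w\mid z)}{p_{k-1}(w^-\mid z)}$$

is an integer in $[1,2^{d_k}]$ for all $w$ and $z$. Cut the sequence $r$ into consecutive blocks of lengths $d_1,d_2,\ldots$, and read them as nonnegative integers $r_1,r_2,\ldots$. *Test $k$* is passed if $r_k<b_k(w,z)$, where $w=q(0)\cdots q(k-1)$. Given $(q,z)$, the first $k$ tests are passed with probability

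$$p_k(w\mid z)\prod_{l\le k}Z_l2^{-d_l}.$$

The product is a constant and $p_k(\cdot\mid z)$ sums to one. Conditioning on these tests therefore gives $(q,z)$ the law $\lambda_k$.

Let $I(m)$ be the tuple of $q$, $r$ and $z$ atoms with argument $m$. Consider a one-tape Turing machine whose square $m+1$ initially holds $I(m)$. Its head starts on square $1$ and never moves left of it. In stage $k$ it computes, from $k$ alone, the finite list of input patterns that fail test $k$. It compares the input with every pattern, using head movements independent of the input and recording the outcome in its finite control. At the end of the stage it rejects if the test failed. The stages end at times $\tau_1<\tau_2<\cdots$ that do not depend on the input. Thus surviving through time $n$ means passing all tests with $\tau_k\le n$.

We describe the computation by the usual tableau. Encode the contents of a square, including the state if the head is there, by a fixed-length bit vector. Include two markers $\triangleright$ and $\#$, and let the first bit indicate the rejecting state. Let $\iota(I(m))$ be the code of an input square. Let $f$ be the machine's local update rule on three adjacent squares, extended so that $f(\triangleright,\alpha,\beta)$ is $\alpha$ with the head in its initial state.

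Take a vector $\boldsymbol a$ of binary predicates, with first component $a_1$. The list $L_0$ expresses

$$\boldsymbol a(0,0)=\boldsymbol a(0,1)=\boldsymbol a(0,2)=\triangleright,\qquad \boldsymbol a(1,0)=\boldsymbol a(1,1)=\iota(I(0)),\qquad\boldsymbol a(2,0)=\iota(I(1)).$$

Writing $x+h$ for $s^h(x)$, the schemata are $\neg a_1(x+1,y+2)$ and the clauses of conjunctive normal forms of

$$
\begin{aligned}
\boldsymbol a(0,x+3)&=\#,\\
\boldsymbol a(x+1,y+2)&=f\big(\boldsymbol a(x,y+2),\boldsymbol a(x+1,y+1),\boldsymbol a(x+2,y)\big),\\
\boldsymbol a(x+2,1)&=\boldsymbol a(x+2,0),\\
\boldsymbol a(x+3,0)&=\iota(I(x+2)).
\end{aligned}
$$

They are $\sigma$-determinate. Let $X_0$ consist of $I(0)$, $I(1)$ and the $\boldsymbol a(i,j)$ with $i+j\le2$. Let $X_{n+1}$ consist of $I(n+2)$ and the $\boldsymbol a(i,j)$ with $i+j=n+3$.

At time $n$ the head is on one of the squares $1,\ldots,n+1$. By induction, the equations make the diagonal $i+j=n+3$ describe the configuration at time $n$. An assignment to the input atoms of $X_0\cup\cdots\cup X_{n+1}$ therefore has exactly one extension to that set satisfying $L_0,\ldots,L_{n+1}$ if the machine survives through time $n$, and none otherwise. Since the tableau atoms are fair, (ii) follows. Setting $r$ identically to zero passes every test, which gives (i).

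For (iii), condition on $(q,z)$ and on passing the first $k$ tests. The $r_l$ with $l\le k$ are then independent and uniform on $\{0,\ldots,b_l-1\}$. Each $b_l$ depends on finitely many bits of $(q,z)$, and each tableau atom is a fixed function of finitely many input bits. So for each Boolean formula $\varphi$ there is a function $h_\varphi$ of finitely many bits of $(q,z)$ such that $\nu_n(\varphi)=\int h_\varphi\,d\lambda_{k(n)}$ for all large $n$. This proves (iii). □

The clauses of this system have bounded length. The constant $\pi$ needed for Theorem 2 therefore exists whenever the atom probabilities take finitely many values in $(0,1)$. We apply that theorem only in this situation.

### 4.2 Proof of Theorem 1

*Sufficiency in (b).* Given a computable sequence $(\mu_k)$, use no $z$ predicates and put

$$p_k(w)\ \propto\ 1+\lfloor4^k\mu_k([w])\rfloor\qquad(w\in\{0,1\}^k).\tag{5}$$

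Each weight exceeds $4^k\mu_k([w])$ by at most one. So $p_k$ is within $2^{-k}$ in total variation of the law of the first $k$ bits under $\mu_k$, and $\mathrm{Acc}(\lambda_k)=\mathrm{Acc}(\mu_k)$.

Lemma 2, Theorem 2 and Lemma 1 now yield a finite $KB$ of the stated form with $\mathrm{Lim}_q(KB)=\mathrm{Acc}(\mu_k)$. If this set has one element, then $(\lambda_k)$ converges. By Lemma 2(iii), $(\nu_n)$ converges, and by Theorem 2, $KB$ is unambiguous.

*Sufficiency in (a).* A nonempty closed $\mathcal S$ equals $\mathrm{Acc}(\mu_k)$ for a sequence that lists each member of a countable dense subset infinitely often.

Use one $z$ predicate. Cut $z$ into blocks, the $k$th consisting of one $(2k+1)$-bit integer $z_w$ for each $w\in\{0,1\}^k$. The kernels $p_k(w\mid z)\propto1+z_w$ are computable. For one particular sequence $z^*$ they equal (5).

In the system of Lemma 2, add to each layer the unit clauses that fix its $z$ atoms according to $z^*$. By (i) this is again a layered system. With all atoms fair, its $n$th measure agrees on $X_0\cup\cdots\cup X_n$ with the measure $\nu_n$ of Lemma 2 for the deterministic input $z=z^*$. Applying Theorem 2 as before, its guarded knowledge base has the required properties.

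*Necessity in (a).* The set $\mathrm{Lim}_q(KB)$ is a continuous image of a nonempty compact set.

*Necessity in (b).* Let $F_m$ consist of the first $m$ clauses in a computable enumeration of $\mathrm{gr}(KB)$. For finite $G\subseteq\mathrm{gr}(KB)$, let $\mu_G$ be the $q$-marginal of $P(\cdot\mid G)$. Its cylinder probabilities are computable rationals. Call

$$\big(m,\ (\lfloor4^m\mu_G([w])\rfloor)_{w\in\{0,1\}^m}\big)$$

the *signature* of $(m,G)$. Enumerate all pairs $(m,G)$ with $G\supseteq F_m$, and output $\mu_G$ whenever the signature is new. Each $m$ causes at least one and only finitely many outputs. We obtain an infinite computable sequence whose sets $G$ exhaust $KB$. By compactness, its accumulation points lie in $\mathrm{Lim}_q(KB)$.

Conversely, let $\mu\in\mathrm{Lim}_q(KB)$, and choose $G_m\supseteq F_m$ with $\mu_{G_m}\to\mu$. The output having the signature of $(m,G_m)$ is within $2^{-m}$ of $\mu_{G_m}$ in total variation on the first $m$ bits. These outputs occupy distinct places in the sequence and converge to $\mu$. Hence $\mu$ is an accumulation point. □

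## 5 Two consequences

### 5.1 The uniqueness problem

The next theorem explains why no checkable condition can capture uniqueness.

**Theorem 3** *With fair atoms, the set of finite, consistent, unambiguous knowledge bases is $\Pi^0_3$-complete. Hardness holds already for consistent $\sigma$-determinate knowledge bases over $0$ and $s$ with predicates of arity at most two.*

*Proof* Consistency is a $\Pi^0_1$ property. With $F_m$ as above, the Cauchy criterion says that a consistent $KB$ is unambiguous exactly when

$$\forall\varphi\ \forall k\ \exists m\ \forall G\supseteq F_m:\quad|P(\varphi\mid G)-P(\varphi\mid F_m)|\le2^{-k}.$$

Here $\varphi$ is a ground Boolean formula and $G$ is a finite subset of $\mathrm{gr}(KB)$. After clearing denominators the inequality is decidable. This gives the upper bound.

Let $A$ be a $\Pi^0_3$ set. Finiteness of recursively enumerable sets is $\Sigma^0_2$-complete (Soare 1987). Hence there is a decidable relation $W$ such that $e\in A$ if and only if $\{l:W(e,i,l)\}$ is finite for every $i$.

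For $k$ coding the pair $(i,l)$, let $\mu_k$ give $q(0)$ probability $2^{-i}$ if $W(e,i,l)$ holds, and probability $0$ otherwise. Let all other bits be zero. If $e\in A$, these probabilities tend to $0$. If $e\notin A$, they accumulate both at $0$ and at some $2^{-i}$. So the knowledge base computed in Theorem 1(b) is unambiguous exactly when $e\in A$. □

In particular, every semidecidable sufficient condition for uniqueness misses some unambiguous knowledge bases. This remains true with an oracle for the halting problem.

### 5.2 Generative models

A PRISM program (Sato and Kameya 2001) consists of definite rules and probabilistic switches. For each switch and each trial, named by a ground term, one value is drawn independently and recorded as a fact. The measure $P_{DB}$ of the program is the law of the least model of the rules and these facts.

Sato et al. (2011, Theorem 3) give an equivalent CBPM when the Herbrand base is finite and the program is cycle-free. With auxiliary predicates, both assumptions can be dropped.

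**Theorem 4** *Let $DB$ have finitely many rules and finitely many switches, each with finitely many values. Let $A_0,A_1,\ldots$ be a computable enumeration of its ground atoms. There is a finite $KB$ with the following property. For every choice of positive real switch probabilities, there is a product measure with one parameter per predicate under which $KB$ is unambiguous and the $q$-marginal of $P^\infty(\cdot\mid KB)$ is the law of $(A_0,A_1,\ldots)$ under $P_{DB}$.*

*Proof* Number the ground terms computably. A switch with probabilities $\theta_1,\ldots,\theta_h$ receives its own predicates $z_1,\ldots,z_{h-1}$, with

$$P(z_l(m))=\frac{\theta_l}{\theta_l+\cdots+\theta_h}\in(0,1).$$

Its value at trial $m$ is the least $l$ for which $z_l(m)$ is true, or $h$ if there is none. This gives the switches their intended joint law.

Let $Y(z)\in\{0,1\}^{\mathbb N}$ encode the resulting least model. Let $Y_k(z)\in\{0,1\}^k$ record which of $A_0,\ldots,A_{k-1}$ follow from the first $k$ ground rules and the facts of the first $k$ trials. Derivations are finite, so each coordinate of $Y_k(z)$ eventually equals that of $Y(z)$.

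The kernels

$$p_k(w\mid z)=(1-2^{-k})\,\mathbf 1[w=Y_k(z)]+4^{-k}$$

are computable and do not involve the switch probabilities. By bounded convergence, $\lambda_k$ converges to the law of $(Y(z),z)$. Lemma 2, Theorem 2 and Lemma 1 complete the proof. □

## 6 Related work

The closest work is Sato et al. (2011), which introduced CBPMs. It represents every joint distribution on finitely many finite-valued variables, using auxiliary atoms and real parameters. In infinite domains it proves that $\mathrm{Lim}(KB)$ is nonempty, and that it is a singleton when $P(KB)>0$. Theorem 1 replaces nonemptiness by an exact description of the possible sets of marginals. Corollary 1 extends representability to all measures on infinitely many atoms, with uniqueness and with fair coins.

Singla and Domingos (2007) prove that locally finite Markov logic networks have Gibbs measures, and that the measure is unique when interactions are weak. A unique Gibbs measure is extreme and hence trivial on tail events (their Theorem 3). It therefore cannot have $\mu_{\rm copy}$ as a marginal. By Corollary 1 a unique CBPM can, even with finitely many $\sigma$-determinate clauses. Fierens et al. (2015) translate probabilistic logic programs with loops into weighted Boolean formulas when the relevant ground program is finite. Theorem 4 has no such restriction, although it is not intended as an inference method.

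Characterizing limit measures by computability is an established idea in symbolic dynamics, and the form of Theorem 1(b) follows that literature. Hellouin de Menibus and Sablik (2018) realize limit-computable shift-invariant measures as limits of cellular automata. Gayral et al. (2025) characterize the ground-state sets of uniformly chaotic lattice models, up to computable affine homeomorphism, as the connected $\Pi_2$-computable closed sets. They also prove that chaoticity is undecidable. Those limits are taken along time or temperature with all local rules in force. Ours range over arbitrary finite sets of ground clauses, so the simulated computation may itself be incomplete in any pattern. Theorem 2 deals with this difference, and our limit sets need not be connected.

Several ingredients are classical. Lemma 2 combines rejection sampling (von Neumann 1951) with the tableau encoding of computations (Cook 1971). The many-to-one count in Theorem 2 is in the style of Peierls (1936). The propagating alarm resembles the self-destruct mechanism of tamper-resilient circuits (Ishai et al. 2006). To our knowledge, the guarded knowledge base and its use to remove dependence on enumeration are new.

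## 7 Conclusion

We have characterized the marginal limit sets of CBPMs over fair coins, for both countable and finite knowledge bases. Every measure has a representation that is independent of the enumeration, and exactly the limit-computable measures have finite ones. Recognizing this independence is $\Pi^0_3$-complete.

The constructions rely on auxiliary predicates and non-Horn clauses. It remains open which measures have unambiguous representations when either is forbidden.

## References

Cook, S. A. (1971). The complexity of theorem-proving procedures. In *Proceedings of STOC'71* (pp. 151–158).

Fierens, D., Van den Broeck, G., Renkens, J., Shterionov, D., Gutmann, B., Thon, I., Janssens, G., & De Raedt, L. (2015). Inference and learning in probabilistic logic programs using weighted Boolean formulas. *Theory and Practice of Logic Programming*, *15*(3), 358–401.

Gayral, L., Sablik, M., & Taati, S. (2025). Characterisation of the set of ground states of uniformly chaotic finite-range lattice models. *Nonlinearity*, *38*, 075011.

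Hellouin de Menibus, B., & Sablik, M. (2018). Characterization of sets of limit measures of a cellular automaton iterated on a random configuration. *Ergodic Theory and Dynamical Systems*, *38*(2), 601–650.

Ishai, Y., Prabhakaran, M., Sahai, A., & Wagner, D. (2006). Private circuits II: keeping secrets in tamperable circuits. In *Proceedings of EUROCRYPT 2006* (pp. 308–327).

Peierls, R. (1936). On Ising's model of ferromagnetism. *Proceedings of the Cambridge Philosophical Society*, *32*, 477–481.

Sato, T., Ishihata, M., & Inoue, K. (2011). Constraint-based probabilistic modeling for statistical abduction. *Machine Learning*, *83*, 241–264.

Sato, T., & Kameya, Y. (2001). Parameter learning of logic programs for symbolic-statistical modeling. *Journal of Artificial Intelligence Research*, *15*, 391–454.

Singla, P., & Domingos, P. (2007). Markov logic in infinite domains. In *Proceedings of UAI'07* (pp. 368–375).

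Soare, R. I. (1987). *Recursively enumerable sets and degrees*. Berlin: Springer.

von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, *12*, 36–38.
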